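\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\1}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}
\title{Efficient Tail-Calibrated Inference for\\ Extreme Quantile Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An extreme quantile treatment effect (eQTE) compares two potential outcome distributions at a level that may lie beyond the data. Several eQTE estimators are known to be asymptotically normal, but those results do not say how small the variance can be. We find the sharp local asymptotic minimax bound for generalised Pareto marginal tails with shapes above $-1/2$, and we construct an estimator that attains it. The estimator pools doubly robust inverse estimating equations over quantile levels and over the two treatment arms. For all real shapes, its Gaussian approximation is uniform from the threshold to levels far outside the sample. The propensity score may vanish in the tail at an unknown polynomial rate. The variances of the causal Hill and weighted likelihood estimators can exceed the bound by an arbitrarily large factor, even in a randomised experiment.
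\end{abstract}

\section{Introduction}

Questions about floods, large losses or severe illness often concern the effect of an intervention on a very high quantile. Only a small part of the sample is informative about such a quantile, so it matters that this part be used well. At interior levels, Firpo (2007) derived the efficiency bound for quantile treatment effects and attained it by inverse probability weighting (IPW). Zhang (2018) studied levels that move into the tail, and Deuber et al.\ (2024) extrapolated beyond the data for heavy-tailed outcomes.

Li and Castro-Camilo (2026) introduced the tail-calibrated inverse estimating equation (TIEE), which pools quantile levels through a generalised Pareto distribution (GPD) of arbitrary shape. Their main theorem gives asymptotic normality at a fixed level, with root-$n$ consistent nuisance estimators. Miao et al.\ (2026) and Carl et al.\ (2026) have since proved asymptotic normality at moving levels, in all domains of attraction, for IPW versions of classical tail estimators under strict overlap.

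These are limit theorems for particular estimators. We know of no published efficiency bound for the extrapolated eQTE, and Firpo's bound does not supply one. A tail model overidentifies the target, so one must decide how to weight the quantile levels. We show that the best weights depend on how overlap deteriorates in the tail and on how the covariates link the extremes of the two arms.

We prove three things. First, an optimally weighted tail-calibrated estimator is asymptotically normal uniformly over extreme levels, for all real shapes, without strict overlap and under a product-rate condition on the nuisance estimators (Theorem~\ref{thm:normal}). Second, for shapes above $-1/2$ we obtain the exact local asymptotic minimax bound and show that the estimator attains it (Theorems~\ref{thm:bound} and~\ref{thm:attain}). This is the main result. Third, we show that existing weights are efficient in one common setting and lose an unbounded factor in two others (Propositions~\ref{prop:weak} and~\ref{prop:strong}).

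Section~\ref{sec:background} describes earlier results and Section~\ref{sec:framework} defines the estimator. The theorems are in Section~\ref{sec:theory} and the comparisons in Section~\ref{sec:compare}. Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in the Appendix.

\medskip\noindent\textbf{Notation.}
We observe independent copies $W(1),\dots,W(n)$ of $W=(Y,D,X)$, where $D\in\{0,1\}$ is the treatment and $X$ the covariates. The underlying law $P$ may depend on $n$. The potential outcome $Y_d$ has distribution function $F_d$ and $\tau$-quantile $\theta_{d,\tau}$. We put $\pi_d(X)=\Pr(D=d\mid X)$ and $w_d=\1\{D=d\}/\pi_d(X)$. Constants $C$ do not depend on $n$ and may change from line to line.

\section{Background}\label{sec:background}

The target is $\delta(\tau)=\theta_{1,\tau}-\theta_{0,\tau}$. It is identified under the following conditions.

\begin{assumption}[Identifiability]\label{ass:id}
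We have $Y=Y_D$, $(Y_0,Y_1)\perp D\mid X$ and $0<\pi_1(X)<1$, and $F_0,F_1$ are continuous.
\end{assumption}

\subsection{Existing limit theorems for extreme quantile treatment effects}

Theorem~3 of Li and Castro-Camilo (2026) states that $\sqrt n(\hat\theta_{d,\tau}-\theta_{d,\tau})$ is asymptotically normal for fixed $\tau$. Its variance formula presumes that the population moment has zero derivative in the nuisance parameter; their appendix gives a sandwich formula otherwise. They remark, without proof, that the IPW version is efficient when the propensity score is correctly specified.

The results at moving levels use about $k$ upper observations and assume that $\pi_d$ is bounded away from zero. Deuber et al.\ (2024) use a Hill estimator with a sieve propensity score, and Miao et al.\ (2026) use a moment estimator. Carl et al.\ (2026) approximate the IPW tail quantile process when the propensity error is uniformly $o_P(k^{-1/2})$, and deduce limits for likelihood and other estimators. All three fit the arms separately, with weight functions taken from one-sample theory. Avella-Medina et al.\ (2025) relax strict overlap at fixed and intermediate levels.

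\subsection{Related work on efficiency}

Several of our ingredients are borrowed. The augmented signal, and the idea of optimising over full-data estimating functions, are due to Robins et al.\ (1994). Cheng and Li (2024) invert such signals to obtain quantiles. We use cross-fitting (Chernozhukov et al., 2018) and hold the outcome regression fixed while solving for the quantile, as Kallus et al.\ (2024) do. Optimal weighting of many moments goes back to Hansen (1982) and Chamberlain (1987), and Drees (1995) combined tail quantiles optimally in one sample. Falk (1995) and Drees (2001) studied one-sample limit experiments for tails. Ahmed and Einmahl (2019) and Ahmed et al.\ (2025) showed that a tail-dependent auxiliary variable can reduce the variance of a tail estimator.

\section{An optimally weighted tail-calibrated framework}\label{sec:framework}

The estimator uses a tail fraction $\alpha=\alpha_n\in(0,1/2]$ and a grid $s_j=j/J$, $1\le j<J$, where $J=J_n$ is a multiple of $8$. Either may be constant. Put
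\[
q_d(s)=\theta_{d,1-\alpha s},\qquad u_d=q_d(1),\qquad T_d=\{1-F_d(Y_d)\}/\alpha .
\]
Then $T_d$ is uniform on $(0,1/\alpha)$. Almost surely, $Y_d=q_d(T_d)$ and $\1\{Y_d>q_d(s)\}=\1\{T_d\le s\}$.

We write $x_n=o_J(1)$ if $J^Ax_n\to0$ in probability for every $A>0$. For bounded $J$ this means $o_P(1)$. For $J\asymp\log n$ it holds whenever $x_n=O_P(n^{-c})$ for some $c>0$.

\subsection{Overlap and tail modelling}

\begin{assumption}[Overlap in the tail]\label{ass:overlap}
There are constants $\kappa\in(0,1]$ and $\beta_0,\beta_1\in[0,1)$ such that, almost surely on $\{T_d\le1\}$,
\[
\pi_d(X)\ge\kappa(\alpha T_d)^{\beta_d},\qquad \Pr(D=d\mid Y_d)\le\kappa^{-1}(\alpha T_d)^{\beta_d}.
\]
\end{assumption}

Strict overlap implies this with $\beta_d=0$. If $\beta_d>0$, the largest values of $Y_d$ are the least likely to be observed. The effective sample size in arm $d$ is
\[
k_d=n\alpha^{1+\beta_d}.
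\]
The estimator does not require knowledge of $\beta_d$ or $k_d$.

We treat two tail families together, and write $r$ for the dimension of the parameter $\vartheta$:
\begin{align*}
\text{GPD }(r=3):\quad&Q(s;\vartheta)=u+\sigma h_\xi(s),\quad h_\xi(s)=\int_0^{\log(1/s)}e^{\xi x}\,dx,\quad\vartheta=(u,\sigma,\xi),\ \sigma>0;\\
\text{Pareto }(r=2):\quad&Q(s;\vartheta)=us^{-\xi},\quad\vartheta=(u,\xi),\ u,\xi>0.
\end{align*}
The first is the marginal tail model of TIEE, and the second underlies the Hill estimator.

Let $\vartheta_d$ be a parameter for arm $d$ whose first coordinate is $u_d$ and whose shape $\xi_d$ does not depend on $n$. Passing to \emph{standard units} means replacing $Y_d$ by $(Y_d-u_d)/\sigma_d$ in the GPD family, and by $Y_d/\sigma_d$ with $\sigma_d:=u_d$ in the Pareto family. The parameter then becomes $(0,1,\xi_d)$ or $(1,\xi_d)$. We write $Q_d(s)$ and $\dot Q_d(s)$ for $Q$ and $\nabla_\vartheta Q$ at this point, and set $L_d(s)=\dot Q_d(s)/|Q_d'(s)|$.

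\begin{assumption}[Tail approximation]\label{ass:tail}
For some such $\vartheta_0,\vartheta_1$ and some $\underline s=\underline s_n\in(0,1/(2J)]$,
\[
\frac{\log(1/\underline s)}{\sqrt{k_d}}=o_J(1),\qquad
\sqrt{k_d}\sup_{\underline s\le s\le1}\frac{|q_d(s)-Q(s;\vartheta_d)|}{\sigma_d\|\dot Q_d(s)\|}=o_J(1),\qquad d=0,1.
\]
\end{assumption}

The first condition implies $k_d^{-c}=o_J(1)$ for every $c>0$. The second makes the bias negligible. Its supremum is zero if the model is exact. It is $O(|A_d(1/\alpha)|)$ under the usual second-order condition with rate function $A_d$ and negative second-order parameter (de Haan and Ferreira, 2006, Theorems~2.3.6 and~2.3.9). We cover the levels $\mathcal T_n=[1-\alpha,\,1-\alpha\underline s]$, which may include levels with $n(1-\tau)\to0$.

\subsection{Augmented signal functions}

Let $m_{dj}(X)=\Pr(T_d\le s_j\mid X)$ and $\bar m_d(X)=\Pr(T_d\le1\mid X)$. Split the sample into two folds. For observations in one fold, use the other fold to compute estimates $\hat\pi_d>0$ of $\pi_d$ and $\hat m_{dj}\in[0,1]$ of $m_{dj}$. With $\hat w_d=\1\{D=d\}/\hat\pi_d(X)$, define
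\[
\hat g_{dj}(W,\theta)=\frac{\hat w_d\1\{Y>\theta\}+(1-\hat w_d)\hat m_{dj}(X)}{\alpha}-s_j,\qquad
\hat\Phi_{dj}(\theta)=\frac1n\sum_{i=1}^n\hat g_{dj}(W(i),\theta).
\]
The function $\hat\Phi_{dj}$ is non-increasing. We invert it by setting $\hat q_{dj}=\inf\{\theta:\hat\Phi_{dj}(\theta)\le0\}$.

\begin{assumption}[Nuisance estimation]\label{ass:nuis}
Let $\epsilon_d=\pi_d/\hat\pi_d-1$. There are non-random functions $0\le m^\circ_{dj}\le C\bar m_d$ such that the following are $o_J(1)$ for each arm and fold, with expectations taken conditionally on the training fold:
\begin{itemize}
\item[(a)] $\operatorname{ess\,sup}_{1/(2J)\le s\le1}\E\{\epsilon_d(X)^2\mid T_d=s\}$;
\item[(b)] $\max_j\alpha^{\beta_d-1}\E\big[\pi_d^{-1}\{\epsilon_d^2(m_{dj}+\hat m_{dj}^2)+(\hat m_{dj}-m^\circ_{dj})^2\}\big]$;
\item[(c)] $\max_j\sqrt{k_d}\,\alpha^{-1}\big|\E\{\epsilon_d(\hat m_{dj}-m_{dj})\}\big|$.
\end{itemize}
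\end{assumption}

Parts (a) and (b) are consistency conditions. Part (c) holds if the product of $\|\epsilon_d\|_\infty$ and $\max_j\alpha^{-1}\E|\hat m_{dj}-m_{dj}|$ is $k_d^{-1/2}o_J(1)$. Each factor therefore need only be slightly smaller than $k_d^{-1/4}$. The limit $m^\circ_{dj}$ may be misspecified, and $\hat m_{dj}=m^\circ_{dj}=0$ gives the IPW signal.

\subsection{Computation of the estimator}

Let $\tilde\vartheta_d$ solve $Q(s_j;\vartheta)=\hat q_{dj}$ at the $r$ grid points $2^{-1},\dots,2^{-r}$. The solution is an explicit smooth function of these quantiles. Indeed, $2^{\xi}$ is the ratio of their successive differences (GPD) or their ratio (Pareto), and the other parameters enter linearly.

Let $\tilde B$ be block diagonal with one block per arm. Define its rows, and residuals $\hat e_{dj}$, by
\[
\tilde B_{dj}=\frac{\nabla_\vartheta Q(s_j;\tilde\vartheta_d)^\top}{|\partial_sQ(s_j;\tilde\vartheta_d)|},\qquad
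\hat e_{dj}=\frac{\hat q_{dj}-Q(s_j;\tilde\vartheta_d)}{|\partial_sQ(s_j;\tilde\vartheta_d)|}.
\]
Let $\hat g(i)$ be the vector with entries $\hat g_{dj}(W(i),\hat q_{dj})$, and put $\hat S=n^{-2}\sum_i\hat g(i)\hat g(i)^\top$. One generalised least squares step updates both arms together:
\begin{equation}\label{eq:est}
\hat\vartheta=\tilde\vartheta+(\tilde B^\top\hat S^{-1}\tilde B)^{-1}\tilde B^\top\hat S^{-1}\hat e .
\end{equation}
For $\tau=1-\alpha s$, we set
\[
\hat\theta_{d,\tau}=Q(s;\hat\vartheta_d),\qquad\hat\delta(\tau)=\hat\theta_{1,\tau}-\hat\theta_{0,\tau},\qquad
\hat V(\tau)=\hat\nabla^\top(\tilde B^\top\hat S^{-1}\tilde B)^{-1}\hat\nabla,
\]
where $\hat\nabla$ stacks $-\nabla_\vartheta Q(s;\hat\vartheta_0)$ and $\nabla_\vartheta Q(s;\hat\vartheta_1)$. The proofs show that these quantities exist with probability tending to one. Otherwise they may be defined arbitrarily.

\section{Theoretical properties}\label{sec:theory}

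The theory is expressed through the covariance operator of the signals. Let $\cH$ be the Hilbert space of pairs $f=(f_0,f_1)$ of functions on $(0,1]$, extended by zero, with
\[
\|f\|^2=\sum_d\int_0^1f_d(s)^2s^{-\beta_d}\,ds<\infty .
\]
Bounded functions belong to $\cH$ because $\beta_d<1$. Put $M_df_d=\E\{f_d(T_d)\mid X\}$ and $a_d=\sqrt{k_d}/(n\alpha)$, so that $na_d^2=\alpha^{\beta_d-1}$. Define
\[
\phi(f)=\sum_da_d\big[w_d\{f_d(T_d)-M_df_d\}+M_df_d-\E f_d(T_d)\big],\qquad
\langle f,\Gamma_nf'\rangle=n\E\{\phi(f)\phi(f')\}.
\]
Since $w_0w_1=0$,
\begin{equation}\label{eq:Gamma}
\langle f,\Gamma_nf\rangle=\sum_d\alpha^{\beta_d-1}\E\left[\frac{\Var\{f_d(T_d)\mid X\}}{\pi_d(X)}\right]+n\Var\Big(\sum_da_dM_df_d\Big).
\end{equation}
The last term couples the arms. The right side is at most $2\sum_d\alpha^{\beta_d-1}\E\{f_d(T_d)^2/\pi_d\}\le2\|f\|^2/\kappa$, so the operators $\Gamma_n$ are uniformly bounded.

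\begin{assumption}[Non-degeneracy]\label{ass:nondeg}
There is $\kappa'>0$ with $\langle f,\Gamma_nf\rangle\ge\kappa'\|f\|^2$ for all $f\in\cH$ and all large $n$.
\end{assumption}

This holds if $\bar m_0$ and $\bar m_1$ are bounded away from one, that is, if no covariate value makes an exceedance nearly certain. To see this, use $(M_df_d)^2\le\bar m_dM_d(f_d^2)$ in \eqref{eq:Gamma}, together with the bound $\E(\pi_d^{-1}\mid T_d)\ge\kappa(\alpha T_d)^{-\beta_d}$ from Jensen's inequality.

\subsection{Asymptotic normality and inference for $\delta(\tau)$}

Define
\[
\phi_{dj}=a_d\big[w_d\1\{T_d\le s_j\}+(1-w_d)m^\circ_{dj}(X)-\alpha s_j\big],\qquad Z_{dj}=\sum_{i=1}^n\phi_{dj}(W(i)),
\]
and let $\Sigma_n=\Var(Z)$. Let $K$ be the diagonal matrix, of whichever size is needed, that multiplies the coordinates of arm $d$ by $\sqrt{k_d}$. The next lemma is proved in Appendix~\ref{app:lemma}.

\begin{lemma}[Linearisation of the inverse estimating equations]\label{lem:lin}
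Under Assumptions~\ref{ass:id}--\ref{ass:nuis}, in standard units,
\[
\max_{d,j}\left|\sqrt{k_d}\,\frac{\hat q_{dj}-Q_d(s_j)}{|Q_d'(s_j)|}-Z_{dj}\right|=o_J(1),\qquad\|K\hat SK-\Sigma_n\|=o_J(1).
\]
Moreover, if $\iota\in[0,1]$ satisfies $\beta_d(1+\iota)<1$ for both $d$, then
\begin{equation}\label{eq:lyap}
\max_{d,j}n\E|\phi_{dj}|^{2+\iota}\le C\min(k_0,k_1)^{-\iota/2},
\end{equation}
and the same bound holds for $\phi(f)$ when $f$ is fixed and bounded.
\end{lemma}

Let $B$ be block diagonal with rows $L_d(s_j)^\top$. For $\tau=1-\alpha s$, put
\[
\Omega_n=(B^\top\Sigma_n^{-1}B)^{-1},\qquad
c_n(\tau)=\begin{pmatrix}-\sigma_0k_0^{-1/2}\dot Q_0(s)\\ \sigma_1k_1^{-1/2}\dot Q_1(s)\end{pmatrix},\qquad
V_n(\tau)=c_n(\tau)^\top\Omega_nc_n(\tau).
\]

\begin{theorem}[Uniform asymptotic normality]\label{thm:normal}
Let Assumptions~\ref{ass:id}--\ref{ass:nondeg} hold; in the GPD family the shapes may be any real numbers. Then $N_n=\Omega_n^{1/2}B^\top\Sigma_n^{-1}Z$ converges in law to $\mathcal N(0,I_{2r})$. Uniformly in $\tau\in\mathcal T_n$,
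\begin{equation}\label{eq:expansion}
\hat\delta(\tau)-\delta(\tau)=c_n(\tau)^\top\Omega_n^{1/2}N_n+V_n(\tau)^{1/2}o_P(1),\qquad\frac{\hat V(\tau)}{V_n(\tau)}=1+o_P(1).
\end{equation}
Hence $\{\hat\delta(\tau_n)-\delta(\tau_n)\}/\hat V(\tau_n)^{1/2}\to\mathcal N(0,1)$ in law for every sequence $\tau_n\in\mathcal T_n$. Also, for $x>0$,
\[
\liminf_n\Pr\big\{|\hat\delta(\tau)-\delta(\tau)|^2\le x\hat V(\tau)\text{ for all }\tau\in\mathcal T_n\big\}\ge\Pr(\chi^2_{2r}\le x).
\]
\end{theorem}

\begin{proof}
Given the nuisance estimates, \eqref{eq:est} is equivariant in each arm, so we study $\hat\vartheta$ in standard units.

For $b\in\R^{2(J-1)}$, let $f_b\in\cH$ have components $\sum_jb_{dj}\1_{(0,s_j]}$. The difference between $\sum b_{dj}\phi_{dj}$ and $\phi(f_b)$ is $\sum b_{dj}a_d(1-w_d)(m^\circ_{dj}-m_{dj})$. This is a function of $(D,X)$ with mean zero given $X$, so it is uncorrelated with $\phi(f_b)$. Since the $b_{dj}$ are the jumps of $f_b$,
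\begin{equation}\label{eq:Sigma}
b^\top\Sigma_nb\ge\langle f_b,\Gamma_nf_b\rangle\ge\kappa'\|b\|^2/(4J).
\end{equation}
The first inequality is an equality if $m^\circ=m$. The entries of $\Sigma_n$ are bounded, by \eqref{eq:lyap} with $\iota=0$.

For $s\in[1/(2J),1]$ and $\vartheta$ near $\vartheta_d$, the derivatives of $Q$ of order at most two and $1/|\partial_sQ|$ are bounded by $J^C$. The map $\vartheta\mapsto(Q(2^{-l};\vartheta))_{l\le r}$ has a smooth inverse. So the rows of $B$ at these points form a fixed invertible matrix, and Lemma~\ref{lem:lin} gives $K(\tilde\vartheta-\vartheta)=O_P(1)$. It follows that $B$, $\Sigma_n^{\pm1}$ and $\Omega_n^{\pm1}$ have norms at most $J^C$.

By Lemma~\ref{lem:lin} and Taylor's theorem,
\[
\tilde B=B+o_J(1),\qquad K\hat e=Z-\tilde BK(\tilde\vartheta-\vartheta)+o_J(1).
\]
Insert these in \eqref{eq:est}, and use $K\tilde B=\tilde BK$ and $K\hat SK=\Sigma_n+o_J(1)$. This gives
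\begin{equation}\label{eq:param}
K(\hat\vartheta-\vartheta)=\Omega_n^{1/2}N_n+o_J(1),\qquad K(\tilde B^\top\hat S^{-1}\tilde B)^{-1}K=\Omega_n+o_J(1).
\end{equation}
The vector $N_n$ is a sum of independent centred terms and has identity covariance. By \eqref{eq:lyap} with some $\iota>0$, its Lyapunov sum is at most $J^C\min(k_0,k_1)^{-\iota/2}\to0$. So $N_n$ is asymptotically standard normal.

It remains to extrapolate. We have $\partial_\xi^lh_\xi(s)=\int_0^{\log(1/s)}x^le^{\xi x}dx$. Hence, whenever $\|\vartheta'-\vartheta_d\|\{1+\log(1/s)\}\le1$,
\begin{equation}\label{eq:hess}
\|\nabla_\vartheta^2Q(s;\vartheta')\|\le C\{1+\log(1/s)\}\|\dot Q_d(s)\|.
\end{equation}
Direct differentiation gives the same bound in the Pareto family. By \eqref{eq:param}, \eqref{eq:hess} and Assumption~\ref{ass:tail}, uniformly on $\mathcal T_n$,
\[
\hat\delta-\delta=c_n^\top\Omega_n^{1/2}N_n+\|c_n\|o_J(1),\qquad\hat V=V_n+\|c_n\|^2o_J(1).
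\]
Since $V_n\ge J^{-C}\|c_n\|^2$, this proves \eqref{eq:expansion}. The remaining claims follow because $\Omega_n^{1/2}c_n/V_n^{1/2}$ is a non-random unit vector.
\end{proof}

The same proof applies to each $\hat\theta_{d,\tau}$, with the other block of $c_n$ set to zero. Constant $\alpha$ and $\tau$ give the root-$n$ setting of Li and Castro-Camilo (2026), now without root-$n$ nuisance estimators. Neither the covariances nor the ratio of the two tails is assumed to converge.

\subsection{The efficiency bound and its attainment}

Let $\nu_d$ be the law of $Y_d$ given $Y_d>u_d$. Let $\nu_d^{\vartheta}$ be the measure on $(u_d,\infty)$ whose survival function is $Q^{-1}(y;\vartheta)$, taken to be zero beyond a finite endpoint. Its total mass is one when the first coordinate of $\vartheta$ is $u_d$.

\begin{assumption}[Regular limit]\label{ass:limit}
For $d=0,1$, we have $\xi_d>-1/2$, and the Hellinger distance between $\nu_d$ and $\nu_d^{\vartheta_d}$ is $o(k_d^{-1/2})$. There is an operator $\Gamma$ such that $\Gamma_nf\to\Gamma f$ for each $f\in\cH$.
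\end{assumption}

The distance is zero if the tail model is exact; Padoan and Rizzelli (2024) give rates for it otherwise. The convergence of $\Gamma_n$ is automatic for fixed $P$ and $\alpha$. Section~\ref{sec:compare} verifies it in two settings with $\alpha\to0$.

The score of the tail model on the rank scale is $\ell_d=L_d'$. It is square integrable because $\xi_d>-1/2$, and $L_d(s)=\int_0^s\ell_d$. Define $\Lambda:\R^{2r}\to\cH$, the information matrix and the variance bound by
\begin{equation}\label{eq:info}
(\Lambda t)_d(s)=s^{\beta_d}\,t_d^\top\ell_d(s),\qquad\cI=\Lambda^*\Gamma^{-1}\Lambda,\qquad V_n^*(\tau)=c_n(\tau)^\top\cI^{-1}c_n(\tau).
\end{equation}
Assumption~\ref{ass:nondeg} and the identity $\Gamma_n^{-1}-\Gamma^{-1}=\Gamma_n^{-1}(\Gamma-\Gamma_n)\Gamma^{-1}$ give $\Gamma_n^{-1}\to\Gamma^{-1}$ strongly. The matrix $\cI$ is invertible because $\Lambda$ is injective. By the Cauchy--Schwarz inequality,
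\begin{equation}\label{eq:min}
c^\top\cI^{-1}c=\min\{\langle f,\Gamma f\rangle:\Lambda^*f=c\},\quad\text{with minimiser }f^*=\Gamma^{-1}\Lambda\cI^{-1}c .
\end{equation}

Let $\mathcal M_n$ be the set of laws that satisfy Assumption~\ref{ass:id}, have the same propensity score as $P$, and follow the tail model exactly. The last requirement means that the law of $Y_d$ on $(u_d,\infty)$ is $\alpha\nu_d^{\vartheta'_d}$ for some $\vartheta_d'$. A lower bound over $\mathcal M_n$ also holds in larger models, where the propensity score is unknown or the tail model is approximate.

\begin{theorem}[Local asymptotic minimax bound]\label{thm:bound}
Let $P$ satisfy Assumptions~\ref{ass:id}--\ref{ass:tail}, \ref{ass:nondeg} and~\ref{ass:limit}. Take $\tau_n\in\mathcal T_n$ with $\limsup(1-\tau_n)/\alpha<1$. Suppose that $c_n(\tau_n)/\|c_n(\tau_n)\|$ converges, as it always does along a subsequence.

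Then there are laws $P_{n,t}\in\mathcal M_n$, $t\in\R^{2r}$, under which the law of the observed sample is contiguous to its law under $P$, and for which the following holds. Let $\delta_{n,t}$ be the eQTE of $P_{n,t}$ at $\tau_n$. For every sequence of estimators $\check\delta_n$ and every bounded, continuous, non-decreasing $\mathcal L:[0,\infty)\to[0,\infty)$,
\begin{equation}\label{eq:lam}
\sup_{\substack{\mathcal F\subset\R^{2r}\\ \text{finite}}}\ \liminf_n\ \max_{t\in\mathcal F}\ \E_{n,t}\,\mathcal L\left(\frac{|\check\delta_n-\delta_{n,t}|}{V_n^*(\tau_n)^{1/2}}\right)\ge\E\,\mathcal L(|\mathcal N(0,1)|).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:bound}. The difficulty is to keep both margins exactly in the tail family, although they share one covariate distribution and their supports may move.

\begin{theorem}[Efficiency]\label{thm:attain}
Let Assumptions~\ref{ass:id}--\ref{ass:limit} hold with $m^\circ_{dj}=m_{dj}$ and $J\to\infty$. Then $\Omega_n\to\cI^{-1}$, so $V_n/V_n^*\to1$ uniformly on $\mathcal T_n$. In the setting of Theorem~\ref{thm:bound},
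\[
\{\hat\delta(\tau_n)-\delta_{n,t}\}/V_n^*(\tau_n)^{1/2}\to\mathcal N(0,1)
\]
in law under $P_{n,t}$, for every $t$. Thus $\hat\delta(\tau_n)$ attains equality in \eqref{eq:lam}.
\end{theorem}

\begin{proof}
Fix $c\in\R^{2r}$. We have $\Lambda^*f_b=B^\top b$. By the equality case of \eqref{eq:Sigma},
\[
c^\top\Omega_nc=\min\{\langle f_b,\Gamma_nf_b\rangle:\Lambda^*f_b=c\},
\]
with minimiser $b_n=\Sigma_n^{-1}B\Omega_nc$. Minimising over all of $\cH$ instead shows that
\[
c^\top\Omega_nc\ge c^\top(\Lambda^*\Gamma_n^{-1}\Lambda)^{-1}c\to c^\top\cI^{-1}c .
\]

Since $J\to\infty$, there are step functions $f_n$ of the form $f_b$ with $f_n\to f^*$ in $\cH$. Then $\Lambda^*f_n\to c$. The rows of $B$ at $2^{-1},\dots,2^{-r}$ form a fixed invertible matrix, so an $o(1)$ change in the jumps at these points makes $\Lambda^*f_n=c$. Therefore
\[
c^\top\Omega_nc\le\langle f_n,\Gamma_nf_n\rangle\to c^\top\cI^{-1}c,
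\]
which proves $\Omega_n\to\cI^{-1}$.

By Pythagoras' theorem, $\kappa'\|f_n-f_{b_n}\|^2\le\langle f_n,\Gamma_nf_n\rangle-c^\top\Omega_nc\to0$. Hence $f_{b_n}\to f^*$. Now take $c=\lim c_n(\tau_n)/\|c_n(\tau_n)\|$. Under $P$, \eqref{eq:expansion} gives
\[
\{\hat\delta(\tau_n)-\delta(\tau_n)\}/\|c_n\|=\sum_i\phi(f^*)(W(i))+o_P(1)=c^\top\cI^{-1}\Delta_n+o_P(1),
\]
where $\Delta_n$ is the central sequence in \eqref{eq:lan} below. By Le Cam's third lemma, this converges to $\mathcal N(c^\top t,c^\top\cI^{-1}c)$ under $P_{n,t}$. Subtracting \eqref{eq:shift} completes the proof.
\end{proof}

\section{Comparison with existing estimators}\label{sec:compare}

In this section $P$ is fixed, $\alpha\to0$ and $(1-\tau_n)/\alpha\to0$. If the shapes are positive, the shape coordinates $c_0^\xi,c_1^\xi$ dominate $c_n$. The first-order error of a plug-in estimator then comes from the estimated shapes. On the rank scale, the Hill and GPD likelihood estimators of the shape have weight functions
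\[
\psi_{\rm H}(s)=\xi\{\log(1/s)-1\},\qquad
\psi_{\rm ML}(s)=\frac{(1+\xi)^2}{\xi}\left\{\log\frac1s-1+\frac{1+2\xi}{\xi}\Big(s^\xi-\frac1{1+\xi}\Big)\right\}.
\]
For either choice, let $f_d=c_d^\xi\psi$ with $\xi=\xi_d$, and define
\[
V_n^{\rm aug}=\langle f,\Gamma_nf\rangle,\qquad V_n^{\rm ipw}=n\Var\Big\{\sum_da_dw_df_d(T_d)\Big\}.
\]
With $\psi_{\rm H}$, the first is the variance given by the expansion in Theorem~1 of Deuber et al.\ (2024). The second is the variance under plain weighting, as in Carl et al.\ (2026). We compare $\psi_{\rm H}$ with the bound for the Pareto family, and $\psi_{\rm ML}$ with the bound for the GPD family.

\subsection{Covariates that do not predict exceedances}

\begin{proposition}\label{prop:weak}
Let Assumptions~\ref{ass:id} and~\ref{ass:overlap} hold, with $\xi_d>-1/2$. Suppose that $\|\bar m_d\|_\infty\to0$ and that $\{1-F_d(y)\}^{\beta_d}\E(\pi_d^{-1}\mid Y_d=y)\to\omega_d$ as $F_d(y)\to1$. Then $\Gamma_n\to\operatorname{diag}(\omega_0,\omega_1)$ in norm, and $\cI$ is block diagonal with blocks
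\[
\omega_d^{-1}\int_0^1s^{\beta_d}\ell_d(s)\ell_d(s)^\top ds .
\]
In the Pareto family, the bound for $\xi_d$ is $\omega_d\xi_d^2(1+\beta_d)^3$. The variance of the Hill weight exceeds it by the factor
\begin{equation}\label{eq:ratio}
(1+\beta_d^2)/(1-\beta_d^2)^3 .
\end{equation}
\end{proposition}

\begin{proof}
Since $(M_df_d)^2\le\bar m_dM_d(f_d^2)$, the right side of \eqref{eq:Gamma} equals $\sum_d\alpha^{\beta_d-1}\E\{f_d(T_d)^2/\pi_d\}+o(1)\|f\|^2$. Conditioning on $T_d$ gives the limit of $\Gamma_n$.

In the Pareto family, $\ell(s)=\xi^{-1}(1,\log(1/s)-1)^\top$. The measure $s^\beta ds$ has mass $(1+\beta)^{-1}$. After normalisation it makes $\log(1/s)$ exponential with variance $(1+\beta)^{-2}$, which gives the bound. Finally, $\int_0^1\psi_{\rm H}^2s^{-\beta}ds=\xi^2(1+\beta^2)/(1-\beta)^3$.
\end{proof}

When $\beta_0=\beta_1=0$, the optimal weights are linear combinations of the scores. The IPW Hill and likelihood estimators are then efficient in their respective families. Otherwise they are not: \eqref{eq:ratio} is about $3$ at $\beta_d=1/2$ and diverges as $\beta_d\to1$. For $-1/2<\xi_d\le-(1-\beta_d)/2$ we even have $\int\psi_{\rm ML}^2s^{-\beta_d}ds=\infty$. The likelihood weight then has infinite variance, while our theorems still apply.

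For an example, let $X$ be uniform on $(0,1)$. Given $X=x$, let $U_d=x^2/2$ with probability $x$, and let $U_d$ be uniform on $(1/2,1)$ otherwise. Then $U_d$ is uniform on $(0,1)$. Take $Y_d=(1+d)U_d^{-\xi}$ and $\pi_1(x)=(x^2/2)^\beta/2$, with $\xi>0$ and $0<\beta<1$. Here $\bar m_d\le\sqrt{2\alpha}$, and the proposition applies with $(\beta_0,\beta_1)=(0,\beta)$. The treated arm dominates $c_n$, so \eqref{eq:ratio} is also the loss for the eQTE.

\subsection{A randomised experiment with a predictive covariate}

Let $\pi_1=1/2$, $\xi>0$ and $0<\lambda\le1/2$. Take $X,R_0,R_1$ independent, with $X$ uniform on $(0,1)$ and $R_d$ uniform on $[1-\lambda,1+\lambda]$. Put
\[
Y_0=(R_0/X)^\xi,\qquad Y_1=(1+\lambda)(R_1/X)^\xi .
\]
Since $\Pr(X/R_d\le x)=x$ for $x\le2/3$, both tails are exactly Pareto, and $T_d=X/(\alpha R_d)$ in the tail.

\begin{proposition}\label{prop:strong}
This design satisfies Assumptions~\ref{ass:id}, \ref{ass:overlap}, \ref{ass:nondeg} and~\ref{ass:limit}. There is $C$, depending only on $\xi$, such that for all small $\lambda$ and for both $\psi_{\rm H}$ and $\psi_{\rm ML}$,
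\[
\liminf_n\frac{V_n^{\rm aug}}{V_n^*}\ge\frac1{C\lambda},\qquad\liminf_n\frac{V_n^{\rm ipw}}{V_n^*}\ge\frac1{C\lambda^2}.
\]
\end{proposition}

\begin{proof}
For $\psi\in L^2(0,1)$, put
\[
\mathcal V(\psi)=\alpha^{-1}\E\Var\{\psi(T_d)\mid X\}=\frac12\E\int_0^\infty\{\psi(z/R_0)-\psi(z/R_1)\}^2dz .
\]
By Minkowski's inequality,
\[
\mathcal V(\psi)=\|\psi\|_2^2-\|\E\psi(\cdot/R_0)\|_2^2\ge\{1-(\E R_0^{1/2})^2\}\|\psi\|_2^2,
\]
which gives Assumption~\ref{ass:nondeg}. The form \eqref{eq:Gamma} depends on $n$ only through the term $-\alpha(\int f_0+\int f_1)^2$, so $\Gamma_n$ converges in norm.

For $f=(-\psi,(1+\lambda)\psi)$, equation \eqref{eq:Gamma} gives
\begin{equation}\label{eq:design}
4\mathcal V(\psi)\le\langle f,\Gamma_nf\rangle\le7\mathcal V(\psi)+\lambda^2\|\psi\|_2^2 .
\end{equation}
Here $c_n=(-b,(1+\lambda)b)$ for some $b\in\R^r$. The components of $\ell$ are linearly independent. So there is a $C^1$ function $\psi$, compactly supported in $(0,1)$, with $\int\psi\ell=b$ and $\|\psi'\|_\infty\le C\|b\|$. It satisfies $\mathcal V(\psi)\le C\lambda^2\|b\|^2$. Thus \eqref{eq:min} and \eqref{eq:design} give $V_n^*\le C\lambda^2\|c_n\|^2$.

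The classical weights jump at the threshold, since $\psi_{\rm H}(1)=-\xi$ and $\psi_{\rm ML}(1)=1+\xi$. Restricting the integral in $\mathcal V$ to $z$ between $R_0$ and $R_1$ gives
\[
\mathcal V(\psi)\ge\tfrac12\E|R_0-R_1|\inf_{[1-2\lambda,1]}\psi^2\ge\lambda/C
\]
for small $\lambda$. By \eqref{eq:design}, $V_n^{\rm aug}\ge\lambda\|c_n\|^2/C$ for large $n$. Both weights integrate to zero, so $V_n^{\rm ipw}=2\|f\|^2\ge\|c_n\|^2/C$.
\end{proof}

The gain needs no parametric outcome model. Put $k=n\alpha$, and compute IPW estimates of the $q_d(s_j)$ on half of the training fold. On the other half, average the resulting exceedance indicators in arm $d$ over bins of $X$ of width $\alpha k^{-1/2}$. Each regression function is monotone and vanishes for $x>3\alpha/2$. Its integrated squared bias is therefore at most the bin width, and $O(k^{1/2})$ bins each contribute variance $O(1/n)$. The error from estimating $q_d(s_j)$ is controlled by \eqref{eq:bracket}. Altogether, $\max_j\alpha^{-1}\E(\hat m_{dj}-m_{dj})^2=O_P(J^Ck^{-1/2})$. With $\hat\pi_d=1/2$, Assumption~\ref{ass:nuis} then holds with $m^\circ=m$.

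\section{Conclusion}\label{sec:conclusion}

For a given tail fraction, the smallest asymptotic variance for an eQTE is $V_n^*$ in \eqref{eq:info}. Knowing the propensity score does not lower it, and one joint least squares step on augmented inverse estimating equations attains it. A correct propensity score alone does not make an IPW tail fit efficient.

Several questions remain. We take $\alpha$ as given and require negligible bias, so we do not address threshold choice. For shapes at or below $-1/2$, Theorem~\ref{thm:normal} gives valid inference, but we claim no optimality. Assumption~\ref{ass:overlap} excludes $\beta_d\ge1$, where the weighted exceedance indicator has infinite variance. All our results are asymptotic, and the size of the gain in moderate samples has yet to be studied.

\appendix
\section{Proofs for Section~\ref{sec:theory}}

\subsection{Proof of Lemma~\ref{lem:lin}}\label{app:lemma}

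\noindent\textbf{Moments.}
We have $\E(w_d^{2+\iota}\mid X,Y_d)=\pi_d^{-1-\iota}$, $m^\circ_{dj}\le C\bar m_d$ and $|M_df_d|\le\|f_d\|_\infty\bar m_d$. So each term inside the brackets defining $\phi_{dj}$ or $\phi(f)$ has absolute moment of order $2+\iota$ at most
\[
C\E\big(\pi_d^{-1-\iota}\1\{T_d\le1\}\big)\le C\alpha^{1-\beta_d(1+\iota)},
\]
by Assumption~\ref{ass:overlap}. Multiplying by $na_d^{2+\iota}$ gives $Ck_d^{-\iota/2}$, which proves \eqref{eq:lyap}.

\medskip\noindent\textbf{Local expansion.}
Fix an integer $A\ge1$. Put $H=J^A$ and $\mathcal G=H^{-1}\mathbb Z\cap[-2H,2H]$. For $v\in\mathcal G$, let $s=s_j+v/\sqrt{k_d}$, which lies in $[1/(2J),1]$ for large $n$. With $I_s=\1\{T_d\le s\}$, define
\begin{align*}
\zeta_{djv}&=\frac{\sqrt{k_d}}n\hat g_{dj}(W,q_d(s))-\phi_{dj}\\
&=a_d\big[w_d(1+\epsilon_d)(I_s-I_{s_j})+w_d\epsilon_d(I_{s_j}-\hat m_{dj})+(1-w_d)(\hat m_{dj}-m^\circ_{dj})\big].
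\end{align*}
Condition on the training fold. The three terms contribute to $n\E\zeta_{djv}$ as follows. The first gives $v\{1+o_J(1)\}$ by Assumption~\ref{ass:nuis}(a), the second gives $o_J(1)$ by (c), and the third gives zero.

For $n\E\zeta_{djv}^2$, note that $\pi_d\ge\kappa\{\alpha/(2J)\}^{\beta_d}$ wherever $I_s\ne I_{s_j}$. So the first term contributes at most $CJ|s-s_j|\{1+o_J(1)\}=o_J(1)$. The other two contribute $o_J(1)$ by (b). All these bounds are uniform in $(d,j,v)$, and there are at most $J^C$ such triples. Chebyshev's and Markov's inequalities, applied in each fold, give
\begin{equation}\label{eq:local}
\max_{d,j,v}\big|\sqrt{k_d}\,\hat\Phi_{dj}\{q_d(s_j+v/\sqrt{k_d})\}-v-Z_{dj}\big|=o_J(1),\qquad
\sum_{d,j,v}\sum_i\zeta_{djv}(W(i))^2=o_J(1).
\end{equation}

\medskip\noindent\textbf{Inversion.}
We argue by monotonicity, as in Ghosh (1971). Let $\mathcal E$ be the event that $\max|Z_{dj}|\le H$ and that the maximum in \eqref{eq:local} is below $1/H$. By Chebyshev's inequality and $J\ge8$,
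\[
\Pr(\mathcal E^c)\le C8^{1-2A}+o(1),
\]
where $C$ does not depend on $A$. On $\mathcal E$, choose $v_\pm\in\mathcal G$ with $1/H\le\pm(v_\pm+Z_{dj})\le2/H$. Then $\hat\Phi_{dj}$ is positive at the point indexed by $v_+$ and negative at the point indexed by $v_-$. Hence
\begin{equation}\label{eq:bracket}
q_d(s_j+v_+/\sqrt{k_d})\le\hat q_{dj}\le q_d(s_j+v_-/\sqrt{k_d}).
\end{equation}
By Assumption~\ref{ass:tail} and Taylor's theorem, uniformly in $j$ and $v\in\mathcal G$,
\[
\sqrt{k_d}\,\{q_d(s_j+v/\sqrt{k_d})-Q_d(s_j)\}/|Q_d'(s_j)|=-v+o_J(1).
\]
So for large $n$ the first maximum in the lemma is at most $3J^{-A}$ on $\mathcal E$. As $A$ is arbitrary and $J\ge8$, that maximum is $o_J(1)$.

\medskip\noindent\textbf{Covariance.}
On $\mathcal E$, \eqref{eq:bracket} and the monotonicity of $\hat g_{dj}$ in $\theta$ give, for every observation,
\[
\big|n^{-1}\sqrt{k_d}\,\hat g_{dj}(W,\hat q_{dj})-\phi_{dj}\big|\le|\zeta_{dj,2H}|+|\zeta_{dj,-2H}|.
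\]
By \eqref{eq:local} and the Cauchy--Schwarz inequality, the entries of $K\hat SK$ differ from $\sum_i(\phi_{dj}\phi_{d'j'})(W(i))$ by $o_J(1)$, uniformly.

The von Bahr--Esseen inequality states that $\E|\sum_i\chi_i|^p\le2\sum_i\E|\chi_i|^p$ for independent centred $\chi_i$ and $1\le p\le2$. Apply it with $p=1+\iota/2>1$ and use \eqref{eq:lyap}. Each of the sums above then has centred $p$th absolute moment at most $C\min(k_0,k_1)^{-\iota/2}$. Their means are the entries of $\Sigma_n$, and there are fewer than $4J^2$ of them. Letting $A\to\infty$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:bound} (Local asymptotic minimax bound)}\label{app:bound}

We work in standard units. We may take $Y_0$ and $Y_1$ to be independent given $X$ under $P$, because this does not change the law of $W$. Fix $t\in\R^{2r}$. The tail that we want in arm $d$ is
\[
\nu_d'=\nu_d^{\vartheta_d+t_d/\sqrt{k_d}}.
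\]

\noindent\textbf{Step 1: the required change in each margin.}
Let $p,p',p_0$ be densities of $\nu_d,\nu_d',\nu_d^{\vartheta_d}$ with respect to one measure $\mu$ that dominates them for all $n$. Differentiating $Q(Q^{-1}(y;\vartheta);\vartheta)=y$ gives $\nabla_\vartheta Q^{-1}=L_d(s)$ at $y=Q_d(s)$. So the score $l$ in direction $t_d$ satisfies $l\circ Q_d=t_d^\top\ell_d$.

Along the line $v\mapsto\vartheta_d+vt_d$, the root density is absolutely continuous in $v$. Its derivative is continuous at $v=0$ for almost every $y$. The $L^2$ norm of this derivative is finite and continuous in $v$, because $\xi_d>-1/2$. The derivative is therefore $L^2$-continuous at $0$, and the family is differentiable in quadratic mean along the line. With Assumption~\ref{ass:limit}, this gives
\begin{equation}\label{eq:dqm}
\sqrt{k_d}\,(\sqrt{p'}-\sqrt p)\to\tfrac12l\sqrt{p_0},\qquad\sqrt p\to\sqrt{p_0}\qquad\text{in }L^2(\mu).
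\end{equation}

Let $\mathcal A=\{p>0,\ p'\le4p\}$ and $\rho_d=\sqrt{k_d}\,(p'/p-1)\1_{\mathcal A}$. Then $\nu_d^{\vartheta_d}(\mathcal A^c)\to0$, and $|p'-p|\le3(\sqrt{p'}-\sqrt p)^2$ on $\mathcal A^c$. By \eqref{eq:dqm}, in total variation norm,
\begin{equation}\label{eq:tv}
\big\|(1+k_d^{-1/2}\rho_d)\nu_d-\nu_d'\big\|=o(1/k_d).
\end{equation}
The factor $(\sqrt{p'/p}+1)\1_{\mathcal A}$ is at most $3$ and tends to $2$ in $\nu_d^{\vartheta_d}$-measure. So \eqref{eq:dqm} also gives $\rho_d\sqrt p\to l\sqrt{p_0}$ in $L^2(\mu)$.

For bounded continuous $\chi$, it follows that
\[
\|(\rho_d-\chi)\circ q_d\|_{L^2(0,1)}\to\|(l-\chi)\circ Q_d\|_{L^2(0,1)}.
\]
Also $\chi\circ q_d\to\chi\circ Q_d$ boundedly, because $\nu_d$ converges weakly. Approximating $l$ by such $\chi$ shows that $\rho_d\circ q_d\to t_d^\top\ell_d$ in $L^2(0,1)$. Hence
\[
\gamma_n:=(s^{\beta_d}\rho_d\circ q_d)_{d=0,1}\to\Lambda t,\qquad\Gamma_n^{-1}\gamma_n\to f^t:=\Gamma^{-1}\Lambda t\qquad\text{in }\cH .
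\]

\medskip\noindent\textbf{Step 2: a joint tilt.}
For $f\in\cH$, define the integrable centred variable
\[
G(f)=\sum_da_d\left[\frac{f_d(T_d)-M_df_d}{\pi_d(X)}+M_df_d-\E f_d(T_d)\right].
\]
Conditional independence gives $\E\{G(f)\mid W\}=\phi(f)$. If $f'$ is bounded and vanishes in arm $1-d$, conditioning on $X$ gives $a_d\E\{G(f)f'_d(T_d)\}=\E\{\phi(f)\phi(f')\}$. Therefore
\begin{equation}\label{eq:margin}
\E\{G(f)\mid T_d=s\}=k_d^{-1/2}s^{-\beta_d}(\Gamma_nf)_d(s),\qquad0<s\le1 .
\end{equation}
Thus the tilt $1+G(\Gamma_n^{-1}\gamma_n)$ would give the required tails up to \eqref{eq:tv}, but it may be negative. We shall truncate it. To cover the mass lost by truncation, we first add a small reserve at the most extreme ranks.

Choose $\eta_n\to0$, with $\eta_n>0$, so slowly that three conditions hold:
\begin{itemize}
\item the left side of \eqref{eq:tv} is at most $\eta_n^2/k_d$;
\item $\|\Gamma_n^{-1}\gamma_n-f^t\|\le\eta_n$;
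\item the restriction of $f^t$ to the sets $\{|f^t_d(s)|>\kappa\sqrt{k_d}\,s^{\beta_d}/32\}$ has norm at most $\eta_n$.
\end{itemize}
Let $z_d=k_d^{-1/(1+\beta_d)}$. The reserve $\gamma_n'\in\cH$ has components $\eta_n\sqrt{k_d}\,s^{\beta_d}\1\{s\le z_d\}$, and $\|\gamma_n'\|^2\le2\eta_n^2$. Put $f=\Gamma_n^{-1}(\gamma_n+\gamma_n')$, so that $\|f-f^t\|\le C\eta_n$.

Write $f=f^\le+f^>$, where $f_d^\le=f_d\1\{|f_d|\le\kappa\sqrt{k_d}\,s^{\beta_d}/16\}$. The inequality $|x|\1\{|x|>b\}\le2|x-y|+2|y|\1\{|y|>b/2\}$ gives $\|f^>\|\le C\eta_n$. By Assumption~\ref{ass:overlap}, $a_d|f_d^\le(T_d)|/\pi_d\le1/16$. The other terms of $G(f^\le)$ are bounded by conditional or unconditional means of this variable. There are eight terms in all, so $|G(f^\le)|\le1/2$.

Let $P'_{n,t}$ have density $1+G(f^\le)$ with respect to $P$. The tilt does not involve $D$, so it preserves unconfoundedness and the propensity score. By \eqref{eq:margin}, the law of $Y_d$ on $(u_d,\infty)$ under $P'_{n,t}$ is $\alpha\nu_d''$, where
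\begin{equation}\label{eq:tilted}
\frac{d\nu_d''}{d\nu_d}(q_d(s))=1+k_d^{-1/2}\rho_d(q_d(s))+\eta_n\1\{s\le z_d\}-e_d(s),\qquad e_d(s)=\E\{G(f^>)\mid T_d=s\}.
\end{equation}

\medskip\noindent\textbf{Step 3: the truncation error.}
The left side of \eqref{eq:tilted} lies in $[1/2,3/2]$, and $|k_d^{-1/2}\rho_d|\le3$. So $|e_d|\le5$ for large $n$. By the definition of $f^>$,
\[
a_d\E|f_d^>(T_d)|=\frac{\sqrt{k_d}}n\int_0^1|f_d^>|\,ds\le\frac{16\|f^>\|^2}{\kappa n}\le\frac{C\eta_n^2}n .
\]
In $e_d$, the term of $G(f^>)$ with denominator $\pi_{1-d}$ drops out, since it has mean zero given $(X,T_d)$. On $\{T_d\le1\}$ we have $(\alpha T_d)^{\beta_d}\le\min(1,\pi_d/\kappa)$. Hence
\[
\E\big[(\alpha T_d)^{\beta_d}\1\{T_d\le1\}|e_d(T_d)|\big]\le C\sum_{d'}a_{d'}\E|f^>_{d'}(T_{d'})|\le C\eta_n^2/n .
\]
Equivalently,
\begin{equation}\label{eq:weighted}
\int_0^1|e_d(s)|s^{\beta_d}\,ds\le C\eta_n^2/k_d .
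\end{equation}
Split the unweighted integral at $x=(\eta_n^2/k_d)^{1/(1+\beta_d)}$. Since $\beta_d<1$,
\[
\int_0^1|e_d|\,ds\le5x+Cx^{-\beta_d}\eta_n^2/k_d\le C\eta_n^{2/(1+\beta_d)}z_d=o(\eta_nz_d).
\]
The error in \eqref{eq:tv} is at most $\eta_n^2/k_d=o(\eta_nz_d)$, and the reserve has mass $\eta_nz_d$. So for large $n$ the total mass of $\nu_d''$ is at least that of $\nu_d'$.

\medskip\noindent\textbf{Step 4: making both tails exact.}
Start from $P'_{n,t}$ and modify each $Y_d$ using independent randomness. A value $y\le u_d$ is kept. A value $y>u_d$ is kept with probability $\min\{1,(d\nu_d'/d\nu_d'')(y)\}$ and is redrawn otherwise.

By Step~3, the released measure $(\nu_d''-\nu_d')_+$ has at least as much mass as the deficit $(\nu_d'-\nu_d'')_+$. We can therefore choose the law of the new draws to fill the deficit exactly, and to spread the remainder continuously below $u_d$. Call the resulting law $P_{n,t}$. The modification does not use $D$, and the new tails are $\alpha\nu_0'$ and $\alpha\nu_1'$. Hence $P_{n,t}\in\mathcal M_n$.

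A redraw of $Y_d$ changes $W$ only if $D=d$. Since the tilt lies in $[1/2,3/2]$, Assumption~\ref{ass:overlap} gives
\[
P'_{n,t}\{D=d\mid Y_d=q_d(s)\}\le3\kappa^{-1}(\alpha s)^{\beta_d}.
\]
By \eqref{eq:tv}, \eqref{eq:tilted} and \eqref{eq:weighted}, the probability that $W$ changes is at most
\[
C\sum_d\alpha^{1+\beta_d}\big(\eta_nz_d^{1+\beta_d}+\eta_n^2/k_d\big)\le C\eta_n/n .
\]
So the laws of the observed sample under $P_{n,t}$ and $P'_{n,t}$ are $o(1)$ apart in total variation.

\medskip\noindent\textbf{Step 5: local asymptotic normality.}
Under $P'_{n,t}$, the observation $W$ has density $1+\phi(f^\le)$ with respect to $P$, and $f^\le\to f^t$ in $\cH$. Bounded functions are dense in $\cH$, and the $\Gamma_n$ are uniformly bounded. The moment bound in Lemma~\ref{lem:lin} therefore gives Lindeberg's condition for the array $\phi(f^\le)(W(i))$. Its total variance tends to $\langle f^t,\Gamma f^t\rangle=t^\top\cI t$.

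Hence the largest term of the array tends to zero, and the sum of squares tends to $t^\top\cI t$, both in probability. Define $\Delta_n$ by $t^\top\Delta_n=\sum_i\phi(\Gamma^{-1}\Lambda t)(W(i))$. Expanding the logarithm gives, under $P$,
\begin{equation}\label{eq:lan}
\sum_i\log\{1+\phi(f^\le)(W(i))\}=t^\top\Delta_n-\tfrac12t^\top\cI t+o_P(1),\qquad\Delta_n\to\mathcal N(0,\cI)\text{ in law}.
\end{equation}
Together with Step~4, this proves contiguity. For $t=0$, the sample laws under $P'_{n,0}$ and $P$ are $o(1)$ apart in total variation.

The mass of $\nu_d'$ tends to one, so it eventually exceeds $s=(1-\tau_n)/\alpha$. The $\tau_n$-quantile of $Y_d$ under $P_{n,t}$ is then $Q(s;\vartheta_d+t_d/\sqrt{k_d})$. Return to the original units and let $c=\lim c_n(\tau_n)/\|c_n(\tau_n)\|$. By \eqref{eq:hess} and Assumption~\ref{ass:tail},
\begin{equation}\label{eq:shift}
\{\delta_{n,t}-\delta(\tau_n)\}/\|c_n(\tau_n)\|\to c^\top t .
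\end{equation}

We finish with the H\'ajek--Le Cam theorem (van der Vaart and Wellner, 1996, Theorem~3.11.5). It applies to experiments that satisfy \eqref{eq:lan} and parameters that satisfy \eqref{eq:shift}. It states that, for any estimators and any subconvex loss of the normalised error, the supremum over finite sets of $t$ of the lower limit of the maximal risk is at least the expected loss of $\mathcal N(0,c^\top\cI^{-1}c)$.

Apply it to the experiments $P'_{n,t}$ with parameters $\delta_{n,t}$, and note that $V_n^*/\|c_n\|^2\to c^\top\cI^{-1}c$. The loss is bounded, so Step~4 transfers the inequality to $P_{n,t}$. This is \eqref{eq:lam}.\qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ahmed, H. and Einmahl, J. H. J. (2019). Improved estimation of the extreme value index using related variables. \emph{Extremes} 22.

Ahmed, H., Einmahl, J. H. J. and Zhou, C. (2025). Extreme value statistics in semi-supervised models. \emph{J. Amer. Statist. Assoc.} 120.

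Avella-Medina, M., Davis, R. and Samorodnitsky, G. (2025). Estimating quantile treatments without strict overlap. arXiv:2506.18215.

Carl, D. L., Padoan, S. A. and Rizzelli, S. (2026). Tail-based treatment effects under general domains of attraction: an integrated asymptotic framework. arXiv:2612.21045.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34.

Cheng, C. and Li, F. (2024). Inverting estimating equations for causal inference on quantiles. \emph{Biometrika}.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21.

de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer.

Deuber, D., Li, J., Engelke, S. and Maathuis, M. H. (2024). Estimation and inference of extremal quantile treatment effects for heavy-tailed distributions. \emph{J. Amer. Statist. Assoc.} 119. arXiv:2110.06627.

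Drees, H. (1995). Refined Pickands estimators of the extreme value index. \emph{Ann. Statist.} 23.

Drees, H. (2001). Minimax risk bounds in extreme value theory. \emph{Ann. Statist.} 29.

Falk, M. (1995). On testing the extreme value index via the POT-method. \emph{Ann. Statist.} 23.

Firpo, S. (2007). Efficient semiparametric estimation of quantile treatment effects. \emph{Econometrica} 75.

Ghosh, J. K. (1971). A new proof of the Bahadur representation of quantiles and an application. \emph{Ann. Math. Statist.} 42.

Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. \emph{Econometrica} 50.

Kallus, N., Mao, X. and Uehara, M. (2024). Localized debiased machine learning: efficient inference on quantile treatment effects and beyond. \emph{J. Mach. Learn. Res.} 25. arXiv:1912.12945.

Li, M. and Castro-Camilo, D. (2026). Tail-calibrated estimation of extreme quantile treatment effects. arXiv:2603.23309.

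Miao, Z., Chen, L., Wang, L. and Li, D. (2026). Estimation and inference for extremal quantile treatment effects under general tail conditions. arXiv:2612.24733.

Padoan, S. A. and Rizzelli, S. (2024). Strong convergence of peaks over a threshold. \emph{J. Appl. Probab.} 61.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Zhang, Y. (2018). Extremal quantile treatment effects. \emph{Ann. Statist.} 46.

}
\end{document}
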